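# A short proof of the local recovery bound for prior support constrained Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted 1-norm minimization lets a prior estimate of the support guide the recovery of a sparse signal. Najiya, Sonkar and Sastry have bounded its error on the prior support in terms of the coherence of the sensing matrix. This note gives a shorter proof of their theorem. One Bessel-type inequality, obtained by expanding a square, replaces all three matrix estimates of the original argument, and no eigenvalue bound is needed. The same proof gives smaller constants under a weaker condition on the sparsity.

## 1. Introduction

Compressed Sensing (CS) seeks a nearly sparse vector $x\in\mathbb R^n$ from fewer than $n$ linear measurements. When a guess $T$ for the support is available, the entries in $T$ can be penalized less than the others. Vaswani and Lu [10] have removed the penalty on $T$ altogether. Friedlander et al. [3] have allowed any weight in $[0,1]$ and proved stability under a restricted isometry condition, and Liu et al. [8] have given a counterpart based on coherence. These results concern the whole vector. Najiya, Sonkar and Sastry [9], with interior tomography in view, have proved a *local* bound, which measures the error on $T$ alone.

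### 1.1. Motivation for this note

The proof in [9], which is the only one we know of, splits the error into its parts on and off $T$. It then needs a lower and an upper eigenvalue bound for the first part, and a third estimate for the interaction of the two parts. We show that all three can be avoided by thresholding the error. Coherence then enters once, in an inequality that does not involve $T$.

Section 2 fixes the notation and states the theorem of [9]. Section 3 contains the complete proof. Section 4 compares the two arguments and their bounds, and Section 5 concludes.

## 2. Compressed sensing

Write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. Let $A\in\mathbb R^{m\times n}$, $m<n$, have columns $a_1,\dots,a_n$ of unit Euclidean norm. Its coherence is
$$\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|,$$
which is positive because $m<n$. If $k<\frac12(1+\frac1\mu)$, then 1-norm minimization recovers $k$-sparse vectors exactly [2, 4], and it does so stably under noise [1].

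The normalization of the columns is implicit in [9], whose inequality (3) asserts it for 1-sparse vectors. (Numbering in [9] refers to the arXiv version.) Some normalization is necessary, since shrinking $A$ leaves $\mu$ unchanged but hides any fixed signal in the noise.

### 2.1. Recovery with a prior support

Given a nonempty set $T\subseteq[n]$ and $w\in[0,1]$, put $w_i=w$ for $i\in T$ and $w_i=1$ otherwise. The weighted problem is
$$\min_z\ \|z\|_{1,w}:=\sum_i w_i|z_i|\quad\text{subject to}\quad\|y-Az\|_2\le\epsilon. \tag{1}$$

Throughout, $x^*$ is any minimizer of (1), and $x$ is a vector with $\|y-Ax\|_2\le\epsilon$. Let $T_0$ be the support of a best $k$-term approximation of $x$, so that this approximation is $x_{T_0}$. The parameters $\rho$ and $\alpha$ are given by $|T|=\rho k$ and $|T\cap T_0|=\alpha\rho k$. Finally, set
$$e:=w\|x-x_{T_0}\|_1+(1-w)\|x_{T^c\cap T_0^c}\|_1+\|x_{T^c\cap T_0}\|_1=\sum_{i\notin T\cap T_0}w_i|x_i|. \tag{2}$$
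The two expressions agree because each gives $|x_i|$ the coefficient $0$ on $T\cap T_0$, $w$ on $T\setminus T_0$, and $1$ off $T$.

### 2.2. Previous work

The main result of [9] reads as follows.

**Theorem 2.1** (Najiya et al. [9, Theorem 3.1]). *Assume that*
$$k<\left(\frac{w+\sqrt{w^2+4(2w\sqrt\alpha+1)(1+1/\mu)}}{2\sqrt\rho\,(2w\sqrt\alpha+1)}\right)^2. \tag{3}$$
*Then $\|x^*_T-x_T\|_2\le C_0\epsilon+C_1e$, where*
$$C_0=\frac{2\sqrt{1+(\rho k-1)\mu}}{D},\qquad C_1=\frac{2\mu\sqrt{\rho k}}{D},\qquad D=1+\mu+w\mu\sqrt{\rho k}-\mu\rho k(2w\sqrt\alpha+1). \tag{4}$$

For $w=0$, the hypothesis is listed separately in [9] as $k<\frac1\rho(1+\frac1\mu)$, which is what (3) becomes in that case.

## 3. Local recovery bounds

We prove the following stronger statement.

**Theorem 3.1.** *In the setting of Section 2.1,*
$$D'\,\|x^*_T-x_T\|_2\le 2\epsilon+2\mu\sqrt{\rho k}\;e,\qquad\text{where}\quad D'=1+\mu-\mu\rho k\,(1-w+2w\sqrt\alpha). \tag{5}$$
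*If (3) holds, then $D'\ge D>0$, and Theorem 2.1 follows.*

**Proof.** Put $h=x^*-x$, $t=|T|=\rho k$, and
$$g_i=\max\Big\{|h_i|-\mu\sum_{j\ne i}|h_j|,\ 0\Big\},\qquad i\in[n].$$

We first show that $\|g\|_2\le\|Ah\|_2$. Changing the signs of $h_i$ and $a_i$ together affects none of $Ah$, $\mu$ and $g$, so for this purpose we may take all $h_i\ge0$. Then $0\le 2h_j-g_j\le2h_j$ for every $j$, and expanding $\|Ah-Ag\|_2^2\ge0$ gives
$$\|Ah\|_2^2\ \ge\ \langle Ag,A(2h-g)\rangle\ \ge\ \sum_i g_i\Big(2h_i-g_i-2\mu\sum_{j\ne i}h_j\Big)\ =\ \|g\|_2^2. \tag{6}$$
The equality holds because the bracket equals $g_i$ whenever $g_i\neq0$.

By the definition of $g$, we have $(1+\mu)|h_i|\le g_i+\mu\|h\|_1$. Also $\|Ah\|_2\le2\epsilon$, as $x$ and $x^*$ are both feasible. Taking Euclidean norms over $T$ therefore yields
$$(1+\mu)\|h_T\|_2\le2\epsilon+\mu\sqrt t\,\|h\|_1. \tag{7}$$

Next, the triangle inequality gives $|h_i|+|x_i|-|x_i^*|\le2\min\{|h_i|,|x_i|\}$. Sum this with the weights $w_i$, bounding the minimum by $|h_i|$ on $T\cap T_0$ and by $|x_i|$ elsewhere. Since $\|x^*\|_{1,w}\le\|x\|_{1,w}$, we get $\|h\|_{1,w}\le2w\|h_{T\cap T_0}\|_1+2e$. Hence, by Cauchy–Schwarz,
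$$\|h\|_1=(1-w)\|h_T\|_1+\|h\|_{1,w}\le(1-w+2w\sqrt\alpha)\sqrt t\,\|h_T\|_2+2e. \tag{8}$$
Substituting (8) into (7) proves (5).

Finally, (3) says that $\sqrt t$ lies below the positive root of the quadratic $1+\frac1\mu+wz-(2w\sqrt\alpha+1)z^2$. This quadratic is positive at $z=0$ and equals $D/\mu$ at $z=\sqrt t$, so $D>0$. As $t\ge1$, we have $D'-D=w\mu(t-\sqrt t)\ge0$ and $1\le\sqrt{1+(t-1)\mu}$. Thus (5) implies Theorem 2.1. ∎

**Remark 3.2.** The closest antecedent of (6) known to us is the observation of Juditsky and Nemirovski [5, Section 4.1] that all entries of $(1+\mu)I-A^{\mathsf T}A$ have modulus at most $\mu$. It gives $g_i\le|\langle a_i,Ah\rangle|$, and hence $\|g\|_\infty\le\|Ah\|_2$. For $Ah=0$, this is the classical null space estimate behind [2, 4]. Inequality (6) upgrades the maximum norm to the Euclidean norm with the same constant. The device of expanding a square is borrowed from the usual proof of Bessel's inequality. Inequality (7) is of robust null space type, and other such inequalities have been derived from coherence by Li and Chen [7, Section 4].

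**Remark 3.3.** The bound on $\|h\|_{1,w}$ is the standard cone inequality, and it is equivalent to inequality (21) of [9]. Using it to bound the whole of $\|h\|_1$ follows the unweighted argument in [6, Section 3].

## 4. Analysis and comparison of the two proofs

Both proofs use the optimality of $x^*$ through the cone inequality. They differ in their treatment of the matrix. The argument in [9] expands $\langle Ah,Ah_T\rangle$ and applies three estimates:
$$\|Ah_T\|_2^2\ge(1-(t-1)\mu)\|h_T\|_2^2,\qquad \|Ah_T\|_2^2\le(1+(t-1)\mu)\|h_T\|_2^2,$$
$$|\langle Ah_{T^c},Ah_T\rangle|\le\mu\|h_{T^c}\|_1\|h_T\|_1.$$
The first two are Gershgorin bounds quoted from the literature. The argument then cancels a factor $\|h_T\|_2$ and handles a negative term by the further inequality $\|h_T\|_2\le\|h_T\|_1$.

In Section 3, the single line (6) does the work of all three estimates, and nothing is quoted. No factor has to be cancelled and no negative term remains. Two of the omitted steps also account for the change in the constants. The upper eigenvalue bound produces the square root in $C_0$, and $\|h_T\|_2\le\|h_T\|_1$ produces the gap between $D$ and $D'$.

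### 4.1. Comparison of conditions on $k$

Inequality (5) bounds the error whenever $D'>0$, that is, whenever
$$\rho k\,(1-w+2w\sqrt\alpha)<1+\frac1\mu. \tag{9}$$
This condition is linear in $k$ and is implied by (3). For $\rho=\alpha=w=1$, it is the classical condition $2k<1+1/\mu$, whereas (3) requires $3k-\sqrt k<1+1/\mu$.

The usual simplex example shows that equality cannot be allowed in (9). Let $\rho=\alpha=1$, and suppose that $n=(1+w)k\ge2$ is an integer. Take the columns of $A$ to be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^{n-1}$. Then $1+1/\mu=n$, and $\ker A$ is spanned by the all-ones vector $\mathbf 1$. Let $x$ be the indicator vector of a $k$-element set $T$, with $y=Ax$ and $\epsilon=0$. The feasible vectors $x-\theta\mathbf 1$ have weighted norm $wk(|1-\theta|+|\theta|)$. So $x-\mathbf 1$ is a minimizer, and its error on $T$ is $\sqrt k$ although $\epsilon=e=0$.

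### 4.2. Comparison of error constants

Under (3), the coefficients $2/D'$ and $2\mu\sqrt{\rho k}/D'$ supplied by (5) are at most $C_0$ and $C_1$ respectively. Both are strictly smaller when $w>0$ and $|T|\ge2$. For example, take $\mu=0.1$ and $k=4$ as in [9], with $\rho=\alpha=w=1$. Then $D=0.1$ and $D'=0.3$, so the error bound falls from about $22.8\,\epsilon+4e$ to $\frac{20}{3}\epsilon+\frac43e$.

## 5. Conclusion

The local recovery bound of [9] follows from the cone inequality and one Bessel-type inequality for the thresholded error. The proof covers every $w\in[0,1]$ and every nonempty prior support, uses no eigenvalue estimate, and improves both the sparsity condition and the constants.
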